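\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathtools}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
{\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\cfl}{\mathrm{cfl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\wind}{\operatorname{wind}}
\newcommand{\jet}{\mathrm{j}}

\begin{document}

\title{Representing Piecewise-Smooth Functions\\ by Maxima with Minimal Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koutschan, Ponomarchuk, and Schicho determined the least number of arguments needed to write a piecewise-linear function on $\R^n$ as a linear combination of maxima of affine functions. We extend their theorem to all continuous selections of finitely many $C^1$ functions on an arbitrary open subset of $\R^n$. Such a function is a linear combination of maxima of $k+1$ functions of class $C^1$ if and only if each of its directional derivatives has critical flag length at most $k$. In particular, $n+1$ arguments always suffice. No transversality or tameness is assumed, and the number of summands is bounded in terms of $n$ and the number of pieces. The criterion fails with $C^2$ in place of $C^1$.
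\end{abstract}

\begin{IEEEkeywords}
Piecewise-smooth function, continuous selection, critical flag, ReLU neural network.
\end{IEEEkeywords}

\section{Introduction}

A continuous function $F$ is a \emph{selection} of $g_1,\dots,g_m$ if $F(x)\in\{g_1(x),\dots,g_m(x)\}$ for every $x$. When the \emph{pieces} $g_i$ are $C^1$ functions on an open set $\Omega\subseteq\R^n$, we call $F$ continuous piecewise-smooth (CPWS). These functions are basic in nonsmooth analysis~\cite{scholtes}, and they include all compositions of $C^1$ maps with the $\max$ function~\cite{griewank}. Affine pieces on $\R^n$ give the continuous piecewise-linear (CPWL) functions. Wang and Sun~\cite{wangsun} wrote every CPWL function as a linear combination of maxima of $n+1$ affine functions, and by~\cite{hertrich,kmps} the number $n+1$ cannot be lowered in general. Koutschan, Ponomarchuk, and Schicho~\cite{kps} found the exact number for each individual CPWL function: it exceeds the critical flag length of the gradient by one.

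We ask for the minimal number of arguments when both the pieces and the arguments are $C^1$. The directional derivatives of a CPWS function are CPWL, so~\cite{kps} gives a lower bound at every point. Theorem~\ref{thm:main} shows that the largest of these pointwise bounds is attained by a single finite formula on all of $\Omega$. As in~\cite{kps}, the proof removes the singularities of highest order first. In the linear case they lie along affine subspaces and are constant along them, so they can be subtracted one at a time. In the smooth case they lie along manifolds that may branch on complicated closed sets, be permuted along loops, and end where the gradients of the pieces become dependent. Most of our work deals with these phenomena. To our knowledge, even the general upper bound $n+1$ is new for CPWS functions.

Related results concern other representations. A selection of affine functions is a max-min combination of its own pieces~\cite{bks,ovchinnikov}, which is false for polynomial pieces~\cite{ovchinnikov}. Hu and Xu~\cite{huxu} represent continuous piecewise polynomials on polyhedral partitions by powers of maxima of $n+1$ affine functions, and they use directional derivatives to prove lower bounds on network depth. Brunck et al.~\cite{brunck} and Zimmermann~\cite{zimmermann} show that two hidden ReLU layers suffice for every CPWL function.

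Section~\ref{sec:linear} recalls the critical flag length and studies linear relations between maxima. Section~\ref{sec:smooth} proves a conservation law for the singularities of a CPWS function and uses it to untangle them locally. Section~\ref{sec:main} proves the main theorem, shows that it has no $C^2$ analogue, and applies it to neural networks.

\begin{Example}
Consider $F_1(x,y)\coloneqq\max(0,y,x)$ and $F_2(x,y)\coloneqq\max(0,y,xy)$ on $\R^2$. The function $F_1$ is its own directional derivative at the origin, so by~\cite{hertrich,kmps} it needs three arguments, even nonlinear ones. The three pieces of $F_2$ agree only on the line $y=0$, where their gradients are collinear. Theorem~\ref{thm:main} therefore says that two arguments suffice for $F_2$. Here one can check this by hand. With $t_+\coloneqq\max(0,t)$ we have
\[
F_2(x,y)=y_++(x-1)_+\,y_++(-x)_+(-y)_+ ,
\]
and the products are resolved by the identities
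\[
4u_+v_+=uv+|uv|+u|v|+v|u|,\qquad 4u|v|=|(u+1)^2v|-|(u-1)^2v| .
\]
\end{Example}

\section{Piecewise-linear functions}
\label{sec:linear}

All ambient vector spaces are Euclidean and finite-dimensional, and balls are open unless stated otherwise. A statement holds for \emph{generic} $v$ in a vector space if it holds outside a finite union of proper subspaces.

Let $F$ be CPWS, and let $I(x)\coloneqq\{i\mid g_i(x)=F(x)\}$ be the set of indices \emph{active} at $x$. By \cite[Cor.~4.1.1 and Prop.~4.1.3]{scholtes}, $F$ is locally Lipschitz, the limit
\[
F'_x(v)\coloneqq\lim_{t\downarrow0}\frac{F(x+tv)-F(x)}{t}
\]
exists, and $F'_x$ is a selection of the linear forms $Dg_i(x)$, $i\in I(x)$. The Lipschitz property makes the convergence locally uniform in~$v$.

\begin{Definition}
Let $P$ be a CPWL function on $H_0\coloneqq\R^n$. A \emph{flag} of length $k$ is a sequence $H_1,\dots,H_k$ in which $H_i$ is an oriented affine hyperplane of $H_{i-1}$. Put $f_0\coloneqq\nabla P$, and let $f_i$ be the jump of $f_{i-1}$ across $H_i$, a piecewise-constant function defined almost everywhere on $H_i$. Following~\cite{kps}, the flag is \emph{critical} if $f_k\not\equiv0$. The \emph{critical flag length} $\cfl(P)$ is the largest length of a critical flag, and it is $0$ for affine $P$. For a CPWS function $F$ on $\Omega$ we set
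\[
\cfl(F)\coloneqq\max_{x\in\Omega}\cfl(F'_x).
\]
\end{Definition}

The two definitions agree for CPWL functions, because jumps are computed locally and $P(x+v)=P(x)+P'_x(v)$ for small $v$.

\begin{Theorem}[{\cite[Thm.~III.5]{kps}}]
\label{thm:kps}
The linear combinations of maxima of $k+1$ affine functions on $\R^n$ are exactly the CPWL functions $P$ with $\cfl(P)\le k$.
\end{Theorem}

Let $\Ps_k=\Ps_k(V)$ be the span of the maxima of at most $k+1$ linear forms on a vector space $V$. Differentiating at the origin, we see from Theorem~\ref{thm:kps} that a positively homogeneous CPWL function $P$ lies in $\Ps_k$ exactly when $\cfl(P)\le k$.

For a tuple $A=(a_1,\dots,a_m)$ of linear forms on $V$ and a nonempty set $J$ of indices, write $A_J\coloneqq(a_i)_{i\in J}$. The next lemma is a version of the theorem of Wang and Sun. We prove it with Heaviside functions, in the manner of~\cite{vg}. Here $\delta_t$ is the unit mass at $t\in\R$.

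\begin{Lemma}
\label{lem:ws}
There is a constant $K=K(m)\ge1$ with the following property. For every selection $P$ of $A_I$ there are integers $c_J$ with $|c_J|\le K$, indexed by the sets $J\subseteq I$ for which $A_J$ is affinely independent, such that
\begin{equation}
\label{eq:ws}
\delta_{P(v)}=\sum_Jc_J\,\delta_{\max A_J(v)}\qquad\text{for all }v\in V.
\end{equation}
In particular, $P=\sum_Jc_J\max A_J$.
\end{Lemma}
\begin{proof}
The function $P$ is a max-min combination of its pieces~\cite{bks,ovchinnikov}. Hence the indicator function of $\{(v,t)\mid P(v)\le t\}$ is an integer combination of products $y_J\coloneqq\prod_{i\in J}y_i$ with $J\ne\emptyset$, where $y_i$ is the indicator function of $\{a_i(v)\le t\}$. If $A_J$ is affinely dependent, Radon's theorem gives a partition $J=J_1\cup J_2$ into nonempty parts with $\min A_{J_2}\le\max A_{J_1}$. Then $y_{J_1}\prod_{i\in J_2}(1-y_i)=0$, which expresses $y_J$ through shorter nonempty products. Boundedly many substitutions leave only independent sets. The resulting identity is the equality of the distribution functions of the two sides of~\eqref{eq:ws}.
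\end{proof}

Fix $k\ge1$, and denote by $[P]$ the class of $P\in\Ps_k$ in $\Ps_k/\Ps_{k-1}$. Let $\As$ be the set of $(k+1)$-element subsets of $\{1,\dots,m\}$. For $\alpha\in\As$, put $\langle A_\alpha\rangle\coloneqq[\max A_\alpha]$, and let $\ker A_\alpha$ be the subspace on which all forms of $A_\alpha$ agree. We call $A_\alpha$ \emph{nondegenerate} if this kernel has codimension $k$. If $A_\alpha$ is degenerate, then $\langle A_\alpha\rangle=0$ by Lemma~\ref{lem:ws}.

\begin{Lemma}
\label{lem:weights}
Let $P\in\Ps_k$ be a selection of $A_I$. There are integers $w_\alpha$ with $|w_\alpha|\le K$, which vanish unless $\alpha\subseteq I$ and $A_\alpha$ is nondegenerate, such that
\[
[P]=\sum_\alpha w_\alpha\langle A_\alpha\rangle,\qquad [P'_v]=\sum_{\ker A_\alpha=T}w_\alpha\langle A_\alpha\rangle
\]
for every subspace $T$ of codimension $k$ and generic $v\in T$.
\end{Lemma}
\begin{proof}
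Write $P$ as a linear combination of maxima of $k+1$ forms, and let $P^T$ be the sum of the terms with kernel $T$. Then $[P]=\sum_T[P^T]$, where $T$ runs over subspaces of codimension $k$. For generic $v\in T$, any two of the forms involved that agree at $v$ agree on $T$. Differentiation at $v$ keeps only those arguments of a maximum that are largest at $v$. It therefore fixes the terms of $P^T$ and sends all other terms into $\Ps_{k-1}$. Thus $[P'_v]=[P^T]$.

Moreover, $P'_v$ is a selection of the forms $a_i$ with $i\in I$ and $a_i(v)=P(v)$, and these agree on $T$. Lemma~\ref{lem:ws}, applied to one such $P'_v$, provides the coefficients $w_\alpha$ with $\ker A_\alpha=T$.
\end{proof}

\begin{Definition}
A vector $\nu\in\Z^{\As}$ is a \emph{relation} of $A$ if $\sum_\alpha\nu_\alpha\langle A_\alpha\rangle=0$. It is \emph{short} if $|\nu_\alpha|\le2K$ for all $\alpha$.
\end{Definition}

A relation of $A$ remains a relation when all forms are composed with the same linear map.

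\begin{Lemma}
\label{lem:closed}
For each $\nu$, the set $R_\nu$ of tuples having the relation $\nu$ is a closed semialgebraic cone. Consequently, every short relation of a tuple sufficiently close to $A$ is a relation of $A$.
\end{Lemma}
\begin{proof}
Let $A\in R_\nu$, so that $P_A\coloneqq\sum\nu_\alpha\max A_\alpha\in\Ps_{k-1}$. Apply Lemma~\ref{lem:weights} successively with $k-1,\dots,1$ in place of $k$, each time subtracting the maxima that it provides. The final remainder is linear, and so it equals one of its pieces. This writes $P_A$ as an integer combination of maxima of at most $k$ integer combinations of the $a_i$. The number of terms and all the integers are bounded in terms of $m$ and $\nu$.

Hence there is a finite list of such expressions, independent of $A$, such that $A\in R_\nu$ if and only if $P_A$ is identically equal to one of them. Each of these identities is a closed semialgebraic condition on $A$, invariant under positive scaling. The last claim follows because there are finitely many short vectors.
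\end{proof}

We also need the classical valuation property of support functions.

\begin{Lemma}
\label{lem:valuation}
If $\dim V=k$ and $\sum_\alpha\nu_\alpha\mathbf 1_{\conv A_\alpha}=0$ almost everywhere on $V^*$, then $\nu$ is a relation of $A$.
\end{Lemma}
\begin{proof}
The sum is everywhere equal to a linear combination of indicator functions of polytopes of dimension less than $k$. Intersect all polytopes with the half-space $\{a\mid a(v)\ge t\}$ and take Euler characteristics. Letting $t$ vary, we find that the support functions at $v$ satisfy the same linear identity as the indicator functions. The support functions of the lower-dimensional polytopes lie in $\Ps_{k-1}$ by Lemma~\ref{lem:ws}.
\end{proof}

\section{Piecewise-smooth functions}
\label{sec:smooth}

We use a standard covering of Whitney type~\cite{whitney}. For a ball $B$, we write $tB$ for the concentric ball with $t$ times the radius.

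\begin{Lemma}
\label{lem:cover}
Let $O\subseteq\R^p$ be open, and let $\rho\colon O\to(0,\infty)$ be $1$-Lipschitz with $B(z,\rho(z))\subseteq O$ for all $z\in O$. There are a locally finite cover of $O$ by balls $B_\iota=B(z_\iota,r_\iota)$ with $r_\iota=\rho(z_\iota)/10$, a coloring of the balls by $1,\dots,q$, and smooth functions $\chi_\iota,\theta_0,\dots,\theta_q\colon O\to[0,1]$ such that:
\begin{enumerate}
\item balls of the same color are disjoint;
\item $\chi_\iota$ has compact support in $B_\iota$ and equals $1$ on $\frac34B_\iota$;
\item $\theta_0=1$, $\theta_q=0$, and $\theta_{c-1}-\theta_c$ is supported in the union of the balls $\frac34B_\iota$ of color $c$;
\item $|D\chi_\iota|,|D\theta_c|\le C/r_\iota$ on $B_\iota$.
\end{enumerate}
The constants $q$ and $C$ depend only on $p$.
\end{Lemma}
\begin{proof}
Take a maximal disjoint family of balls $B(z_\iota,\rho(z_\iota)/50)$. Then the balls $\frac12B_\iota$ cover $O$. Intersecting balls $B_\iota$ have radii within a factor $11/9$ of each other. Comparing volumes gives local finiteness and bounds the number of neighbors of a ball, which yields the coloring. Choose standard cutoff functions $\chi_\iota$, and also cutoff functions $\zeta_\iota$ that equal $1$ on $\frac12B_\iota$ and are supported in $\frac34B_\iota$. Let $\theta_c$ be the product of $1-\zeta_\iota$ over all balls of color at most $c$.
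\end{proof}

\begin{Definition}
Let $\varphi_1,\dots,\varphi_N$ be $C^1$ maps from a ball in $\R^p$ to $\R^k$. Let $\gamma_1,\dots,\gamma_N$, the \emph{weights}, be arbitrary functions from this ball to a finite subset $\Lambda$ of an abelian group. Equality of the jets $\jet\varphi_i(z)\coloneqq(\varphi_i(z),D\varphi_i(z))$ partitions the indices into \emph{classes at $z$}. The family is \emph{balanced} if, for every $z$ and every class $J$ at $z$, the function $\sum_{i\in J}\gamma_i$ is constant near~$z$. Its \emph{chain} at $z$ is the formal sum $\sum_i\gamma_i(z)[\jet\varphi_i(z)]$.
\end{Definition}

In a balanced family, weight can pass from one graph to another where they are tangent. The next lemma replaces the family by one with constant weights. The new graphs may leave the old ones, but they cancel where they do so.

\begin{Lemma}
\label{lem:untangle}
Let $B\subseteq\R^p$ be a ball of radius $r$, and consider a balanced family on $2B$ with $|D\varphi_i-D\varphi_j|\le\lambda$ for all $i,j$. There are at most $C$ maps $\psi_l\in C^1(B,\R^k)$, together with indices $i_l$, points $y_l\in2B$, and signs, such that on $B$
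\begin{gather*}
\sum_i\gamma_i(z)[\jet\varphi_i(z)]=\sum_l\pm\gamma_{i_l}(y_l)[\jet\psi_l(z)],\\
|\psi_l-\varphi_{i_l}|\le C\lambda r,\qquad|D\psi_l-D\varphi_{i_l}|\le C\lambda .
\end{gather*}
The constant $C$ depends only on $N$, $p$, and $|\Lambda|$.
\end{Lemma}
\begin{proof}
The total weight $\gamma\coloneqq\sum_i\gamma_i$ is constant, which settles the case $N=1$. We proceed by induction on $N$. Say that the family \emph{splits} on a set if the indices can be divided into two nonempty groups such that maps from different groups never have the same jet on that set. If it splits on $2B$, both groups are balanced, and the induction hypothesis applies to each.

Otherwise, any index is linked to the index $1$ by a sequence of maps in which consecutive members agree somewhere. Hence $|\varphi_i-\varphi_1|\le4N\lambda r$ on $2B$. Subtract $\varphi_1$ from all maps, multiply by a cutoff function that is $1$ on $B$ and has compact support in $2B$, and extend by zero. Equal jets remain equal, so the family remains balanced on $2B$. Now $\varphi_1=0$, $|\varphi_i|\le C\lambda r$, and $|D\varphi_i|\le C\lambda$. It suffices to treat this family.

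Let $O\subseteq2B$ be the open set where some jet is nonzero. For $z\in O$, let $\rho(z)$ be the supremum of the radii of the balls about $z$ on which the family splits. This function satisfies the hypotheses of Lemma~\ref{lem:cover}, and we apply that lemma. Let $\lambda_\iota\le C\lambda$ be the supremum of all $|D\varphi_i-D\varphi_j|$ on $20B_\iota$. The family does not split on $20B_\iota$, so $|\varphi_i|\le C\lambda_\iota r_\iota$ there. It does split on $2B_\iota$. By the case already treated, its chain on $B_\iota$ equals $\sum_l\gamma_{\iota l}[\jet\psi_{\iota l}]$, with constant coefficients of the required form and
\begin{equation}
\label{eq:small}
|\psi_{\iota l}|\le C\lambda_\iota r_\iota,\qquad|D\psi_{\iota l}|\le C\lambda_\iota .
\end{equation}
The jet of a product $\theta\varphi$ is determined by the jets of its factors, so multiplication by $\theta$ preserves identities between chains. Telescoping from $\theta_0=1$ to $\theta_q=0$, we obtain on $O$
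\begin{equation}
\label{eq:telescope}
\sum_i\gamma_i[\jet\varphi_i]=\gamma[0]+\sum_{c=1}^q\ \sum_{\iota\text{ of color }c}\ \sum_l\gamma_{\iota l}
\Bigl([\jet(\theta_{c-1}\chi_\iota\psi_{\iota l})]-[\jet(\theta_c\chi_\iota\psi_{\iota l})]\Bigr).
\end{equation}
Collect the differences with the same $c$, the same $l$, and the same coefficient. Their maps are supported in disjoint balls. They can therefore be merged into one difference, by adding up the first maps and adding up the second maps. Boundedly many terms remain.

The merged maps satisfy~\eqref{eq:small}, with a larger constant, on each ball that contributes to them, and they vanish elsewhere. If $z\in B_\iota$ approaches a point $z_0\notin O$, then $r_\iota\le|z-z_0|$, and $\lambda_\iota\to0$ because all $D\varphi_i(z_0)$ vanish. Hence the merged maps extend to $C^1$ maps with zero jets outside $O$, and~\eqref{eq:telescope} holds on all of $B$. Finally, $\gamma[0]=\sum_i\gamma_i(y)[0]$ for any fixed $y\in B$. The asserted bounds follow from~\eqref{eq:small} and the bounds on the $\varphi_i$.
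\end{proof}

For the rest of this section, let $1\le k\le n$, and let $F$ be CPWS with pieces $g_1,\dots,g_m$ and with $F'_x\in\Ps_k$ for all $x\in\Omega$. Put $A(x)\coloneqq(Dg_1(x),\dots,Dg_m(x))$. For each $x$, choose integers $w_\alpha(x)$ by applying Lemma~\ref{lem:weights} to $F'_x$ and $I(x)$. For $\alpha=\{i_0<\dots<i_k\}$, put
\[
h_\alpha\coloneqq(g_{i_1}-g_{i_0},\dots,g_{i_k}-g_{i_0})\colon\Omega\to\R^k .
\]
Given $x_0\in\Omega$ and a subspace $T$ of codimension $k$, let $\As(x_0,T)$ consist of those $\alpha\subseteq I(x_0)$ with $\ker A_\alpha(x_0)=T$. Fix a complement $U$ of $T$. For $\alpha\in\As(x_0,T)$, the implicit function theorem parametrizes the zeros of $h_\alpha$ near $x_0$ as
\[
x_\alpha(z)=x_0+z+\varphi_\alpha(z),\qquad z\in T,\quad\varphi_\alpha(z)\in U,\quad\jet\varphi_\alpha(0)=0 .
\]

The following conservation law is where the bound on the directional derivatives takes effect. Its proof is modeled on the familiar description of the characteristic function of a virtual polytope~\cite{pk} as a winding number.

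\begin{Lemma}
\label{lem:conservation}
Let $z_j\to0$ in $T\setminus\{0\}$, and suppose that $z_j/|z_j|$ tends to a generic vector $v\in T$. For large $j$, the vector with entries $w_\alpha(x_\alpha(z_j))-w_\alpha(x_0)$ for $\alpha\in\As(x_0,T)$, and with all other entries zero, is a short relation of $A(x_0)$.
\end{Lemma}
\begin{proof}
Write $A(x_0)=(a_i)$ and $b\coloneqq(b_i)$ with $b_i\coloneqq a_i|_U$. Call a set of indices \emph{spanning} if it contains an $\alpha$ for which $b_\alpha$ is nondegenerate. Let $X\subset U^*$ be a finite union of affine hyperplanes that contains $\conv b_J$ for all non-spanning $J$. Below, $p$ runs through a finite set with one point in each component of $U^*\setminus X$. We identify $U^*$ with $U$.

\textbf{Step 1: A winding number.} Let $f$ be a selection of continuous functions $f_i$ on a closed ball in $U$, indexed by a subset of $\{1,\dots,m\}$. Call a point \emph{singular} if its set of active indices is spanning. For $\eta>0$, define
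\[
\Xi(u,t)\coloneqq\frac{\sum_i\mu_ib_i}{\sum_i\mu_i},\qquad\mu_i\coloneqq(\eta-|f_i(u)-t|)_+,\qquad\xi(u)\coloneqq\Xi(u,f(u)).
\]
On a compact set without singular points, $\xi$ takes its values in $X$ for all small $\eta$. Suppose that the boundary sphere has no singular point. Then the Brouwer degree $\wind(f)$ of $\xi$ at $p$ does not depend on small $\eta$.

This number is unchanged by translating or rescaling the variable and the values, and by discarding pieces that are never active. It is also unchanged by sufficiently small uniform perturbations of the selection and its pieces, because the same small values of $\eta$ remain admissible. If there are finitely many singular points, additivity of the degree shows that $\wind(f)$ is the sum of its values on small balls around them.

\textbf{Step 2: Linear pieces.} Let $b'$ be a tuple of linear forms close to $b$. Let $P$ be a selection of some of them, with coefficients $c_J$ as in Lemma~\ref{lem:ws}. We claim that on a ball about the origin
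\begin{equation}
\label{eq:wind}
\wind(P)=\sum_{\alpha\in\As}c_\alpha\mathbf 1_{\conv b_\alpha}(p).
\end{equation}
The forms $b'_i$ of a spanning set agree only at the origin. So for small $\eta$, all maps $u\mapsto\Xi(u,b'_i(u))$ send the unit sphere into $X$. Triangulate the sphere so that the forms $b_i'$ have a fixed order on each simplex. By~\eqref{eq:ws}, the cycle $\Xi(\cdot,P)$ is then, simplex by simplex, the sum of the cycles $\Xi(\cdot,\max b'_J)$ with coefficients $c_J$. Thus $\wind(P)=\sum_Jc_J\wind(\max b'_J)$.

For the function $\max b'_J$, we may restrict the sums defining $\xi$ to $i\in J$, since the linear homotopy between the two maps stays in $X$. If $p\notin\conv b_J$, the degree is therefore $0$. Otherwise $J\in\As$ and $p$ is an interior point of $\conv b_J$. Then $\max b_J-p$ is positive on the sphere. Hence $(\xi(u)-p)(u)>0$ there, for $b'$ close to $b$ and small $\eta$, and the degree is $1$. This proves~\eqref{eq:wind}.

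\textbf{Step 3: Slices of $F$.} Put $r_j\coloneqq|z_j|$ and
\[
f^j(u)\coloneqq\bigl(F(x_0+z_j+r_ju)-F(x_0)\bigr)/r_j ,
\]
and rescale the pieces $g_i$, $i\in I(x_0)$, in the same way. On a small closed ball about $0\in U$, the functions $f^j$ converge uniformly to $F'_{x_0}(v)+P$, where $P\coloneqq(F'_{x_0})'_v|_U$, and the pieces converge to $a_i(v)+b_i$. For large $j$, only indices with $a_i(v)=F'_{x_0}(v)$ are active on this ball, and $\wind(f^j)=\wind(P)$.

Since $v$ is generic, these forms $a_i$ agree on $T$. So every $\alpha$ that is active somewhere on the ball and has nondegenerate $b_\alpha$ belongs to $\As(x_0,T)$. The singular points of $f^j$ therefore correspond to those points $x=x_\alpha(z_j)$ at which $\alpha\in\As(x_0,T)$ is active. They lie inside the ball because $\varphi_\alpha(z_j)=o(r_j)$.

Rescaling once more at such a point $x$ shows that its contribution to $\wind(f^j)$ is $\wind(F'_x|_U)$. The function $F'_x|_U$ has its pieces in the tuple $A(x)|_U$, which is close to $b$. Let $c_J(x)$ be its coefficients from Lemma~\ref{lem:ws}. Apply~\eqref{eq:wind} to both sides of $\wind(P)=\sum_x\wind(F'_x|_U)$, for every $p$. Lemma~\ref{lem:valuation} then gives
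\[
[P]=\sum_x\sum_\alpha c_\alpha(x)\langle b_\alpha\rangle .
\]
Both $(c_\alpha(x))$ and $(w_\alpha(x))$ represent $[F'_x|_U]$, so their difference is a short relation of $A(x)|_U$. By Lemma~\ref{lem:closed}, it is a relation of $b$ for large $j$. We may thus replace $c_\alpha(x)$ by $w_\alpha(x)$. Dropping the degenerate $b_\alpha$ and using Lemma~\ref{lem:weights} for $[P]$, we get
\[
\sum_{\alpha\in\As(x_0,T)}w_\alpha(x_0)\langle b_\alpha\rangle=\sum_{\alpha\in\As(x_0,T)}w_\alpha(x_\alpha(z_j))\langle b_\alpha\rangle .
\]
Composition with the projection onto $U$ along $T$ turns each $\max b_\alpha$ here into $\max A_\alpha(x_0)$, up to a linear form. This proves the lemma.
\end{proof}

Let $\Gamma(x_0)$ be the quotient of $\Z^{\As}$ by the subgroup generated by the short relations of $A(x_0)$, and let $e_\alpha\in\Gamma(x_0)$ be the images of the unit vectors. Note that $e_\alpha=0$ if $A_\alpha(x_0)$ is degenerate.

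\begin{Lemma}
\label{lem:balanced}
The maps $\varphi_\alpha$, $\alpha\in\As(x_0,T)$, with the weights $\gamma_\alpha(z)\coloneqq w_\alpha(x_\alpha(z))\,e_\alpha\in\Gamma(x_0)$, form a balanced family on a small ball about $0\in T$.
\end{Lemma}
\begin{proof}
We may assume $T\neq\{0\}$. We work so close to $x_0$ that $I(x)\subseteq I(x_0)$, that short relations of $A(x)$ are relations of $A(x_0)$, and that nondegenerate subtuples with different kernels at $x_0$ have different kernels at $x$.

Let $\mathcal S$ be a class at a point $z_1$. Its graphs have a common point $x_1$ and a common tangent space $T_1$ there. If $\alpha\in\mathcal S\setminus\As(x_1,T_1)$, then $\alpha\not\subseteq I(x_1)$, so $w_\alpha$ vanishes near $x_1$. If $\alpha\in\As(x_1,T_1)\setminus\mathcal S$, then $A_\alpha(x_0)$ is degenerate, so $e_\alpha=0$. Hence Lemma~\ref{lem:conservation}, applied to $x_1$, $T_1$, and the same complement $U$, shows the following: the sum $\gamma_{\mathcal S}\coloneqq\sum_{\alpha\in\mathcal S}\gamma_\alpha$ eventually equals $\gamma_{\mathcal S}(z_1)$ along every sequence that tends to $z_1$ with a generic limiting direction.

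On a small ball $B$ about $z_1$, the set $\mathcal S$ is a union of classes at every point. So $\gamma_{\mathcal S}$ has the same property at every $z\in B$. By compactness, $\gamma_{\mathcal S}$ is constant near $z$ on each closed cone with apex $z$ that avoids the exceptional directions. Let $E$ be the interior of $\{z\in B\mid\gamma_{\mathcal S}(z)=\gamma_{\mathcal S}(z_1)\}$. Then $E$ has Lebesgue density $1$ at each point of this level set, and density $0$ at each other point of~$B$.

Both cases cannot occur; this is the connectedness of the density topology~\cite{gw}. Indeed, otherwise we could slide a small closed cube in $B$ until $E$ fills exactly half of it. By subdividing and sliding again, we would find a cube of half the side length inside it with the same property, and so on. At the common point of these cubes, the density could be neither $0$ nor $1$. Thus $\gamma_{\mathcal S}$ is constant on $B$.
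\end{proof}

\begin{Corollary}
\label{cor:local}
For every $x_0\in\Omega$ and $\delta>0$, there is a neighborhood of $x_0$ with the following property. For each ball $B$ in it, say of radius $r$, there are at most $C(m,n)$ triples consisting of $\alpha_l\in\As$, an integer $\kappa_l$ with $|\kappa_l|\le K$, and a $C^1$ submersion $h_l\colon B\to\R^k$, such that
\[
|h_l-h_{\alpha_l}|\le\delta r,\qquad|Dh_l-Dh_{\alpha_l}|\le\delta,
\]
and such that, for all $x\in B$ and all subspaces $T_1$ of codimension $k$,
\begin{equation}
\label{eq:local}
\sum_{\alpha:\ \ker A_\alpha(x)=T_1}w_\alpha(x)\,e_\alpha=\sum_{l:\ h_l(x)=0,\ \ker Dh_l(x)=T_1}\kappa_l\,e_{\alpha_l}\qquad\text{in }\Gamma(x_0).
\end{equation}
\end{Corollary}
\begin{proof}
Near $x_0$, we have $w_\alpha(x)e_\alpha=0$ unless $\alpha$ lies in one of the at most $|\As|$ nonempty sets $\As(x_0,T)$. We treat these sets separately, with $U=T^\perp$. Write $x=x_0+z+u$, and apply Lemmas~\ref{lem:balanced} and~\ref{lem:untangle} to the projection of $B$ to $T$. Since $D\varphi_\alpha(0)=0$, shrinking the neighborhood makes $\lambda$ as small as we wish. We obtain maps $\psi_l$ with coefficients $\kappa_le_{\alpha_l}$, and we put
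\[
h_l(x)\coloneqq h_{\alpha_l}\bigl(x+\varphi_{\alpha_l}(z)-\psi_l(z)\bigr).
\]
In a small enough neighborhood, these maps are submersions and satisfy the estimates, because $Dh_{\alpha_l}$ is continuous. The zero set of $h_l$ is given by $u=\psi_l(z)$. A jet at $z$ specifies a point $x$ and a tangent space $T_1$, so~\eqref{eq:local} is the equality of the chains.
\end{proof}

\section{Minimal decomposition}
\label{sec:main}

We first show how to prescribe the derivative of a map along its zero set. For an open set $O\subseteq\Omega$, put $d_O(x)\coloneqq\min(1,\operatorname{dist}(x,\R^n\setminus O))$. We repeatedly use the following \emph{extension rule}, which is immediate from the definition of the derivative. Let $f$ be $C^1$ on $\Omega$ and let $\tilde f$ be $C^1$ on $O$. Suppose that $|\tilde f-f|\le d_O^2$ and that $D\tilde f-Df$ tends to zero at every point of $\Omega\cap\partial O$. Then $\tilde f$, extended by $f$, is $C^1$ on $\Omega$ and has the same jets as $f$ outside $O$.

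The next proof uses logarithmic cutoff functions, as in the local flexibility lemma~\cite{bh}.

\begin{Lemma}
\label{lem:multiply}
Let $f\in C^1(O,\R^k)$ have zero set $Z$, and let $M\colon O\to\R^{k\times k}$ and $\varepsilon\colon O\to(0,\infty)$ be continuous. There is a continuous matrix function $\tilde M$ such that $\tilde f\coloneqq\tilde Mf$ is $C^1$, such that $\tilde M=M$ and $D\tilde f=M\,Df$ on $Z$, and such that
\[
|\tilde f-f|<\varepsilon,\qquad|D\tilde f-\tilde M\,Df|<\varepsilon,\qquad|\tilde M\,Df-Df|<|M\,Df-Df|+\varepsilon .
\]
If $M$ is everywhere positive semidefinite, then $\tilde M$ can be taken positive definite outside $Z$.
\end{Lemma}
\begin{proof}
Local solutions $\tilde M_i$ can be averaged with a locally finite smooth partition of unity $(\chi_i)$. The only extra term in the derivative is $\sum_i(\tilde f_i-f)\,D\chi_i$, which can be made arbitrarily small. So it suffices to work on a relatively compact open subset, with constant $\varepsilon$.

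Let $\eta>0$ be small, and put $M_0\coloneqq\mathrm{Id}$. Choose smooth $M_1,M_2,\dots$ within $\eta$ of $M$ that converge uniformly to $M$. In the semidefinite case, choose them positive definite. Choose $\eta\ge t_0>t_1>\cdots\to0$ with $t_j(|DM_j|+|DM_{j+1}|)\le\eta/(j+1)$. If the ratios $t_{j+1}/t_j$ are small enough, there are smooth functions $\zeta_j\colon[0,\infty)\to[0,1]$ that equal $1$ for $t\le t_{j+1}$, vanish for $t\ge t_j$, and satisfy $|t\zeta_j'(t)|\le\eta/(j+1)$. Put
\[
\tilde M\coloneqq M_0+\sum_{j\ge0}\zeta_j(|f|)\,(M_{j+1}-M_j).
\]
This function is continuous, equals $M$ on $Z$, and equals $\mathrm{Id}$ where $|f|\ge t_0$. Where $t_{j+1}\le|f|\le t_j$, it is a convex combination of $M_j$ and $M_{j+1}$, and $|f|\,|D\tilde M|\le C\eta/(j+1)$ with $C$ independent of $j$ and $\eta$. At points of $Z$, continuity of $\tilde M$ gives $D\tilde f=M\,Df$, and the last estimate shows that $D\tilde f$ is continuous there. All assertions follow for small $\eta$.
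\end{proof}

\begin{Lemma}
\label{lem:prescribe}
Let $h\in C^1(\Omega,\R^k)$, let $O\subseteq\Omega$ be open, and let $M\colon O\to\R^{k\times k}$ be continuous. Suppose that $M\,Dh-Dh$ tends to zero at every point of $\Omega\cap\partial O$. Then there is $f\in C^1(\Omega,\R^k)$ such that:
\begin{enumerate}
\item $f$ and $h$ have the same jets outside $O$;
\item $f=0$ and $Df=M\,Dh$ at the zeros of $h$ in $O$;
\item $Df$ has rank less than $k$ at all other zeros of $f$ in $O$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Lemma~\ref{lem:multiply} with $\varepsilon=d_O^2$ and the extension rule give a map $f_1$, equal to $\tilde Mh$ on $O$, with the first two properties. Let $O_1\coloneqq O\setminus h^{-1}(0)$. The positive continuous function $\varepsilon_1\coloneqq|Df_1-\tilde M\,Dh|+d_{O_1}$ on $O_1$ tends to zero at every point of $\Omega\cap\partial O_1$. At a zero of $f_1$ in $O_1$, the matrix $\tilde M$ is singular, so $Df_1$ has a singular value smaller than $\varepsilon_1$.

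Apply the function $\beta(t)\coloneqq\min(1,(t-1)_+)$ to symmetric matrices through their eigenvalues, and put
\[
M_1\coloneqq\beta\bigl((Df_1\,Df_1^{\top})^{1/2}/\varepsilon_1\bigr).
\]
Then $M_1$ is continuous and positive semidefinite on $O_1$, it is singular at the zeros of $f_1$, and $|M_1Df_1-Df_1|\le2\varepsilon_1$. Apply Lemma~\ref{lem:multiply} to $f_1$ and $M_1$ on $O_1$, with $\varepsilon=d_{O_1}^2$. The resulting map $f$ has the same zeros as $f_1$, and its derivative at them is $M_1Df_1$. By the extension rule, $f$ extends to $\Omega$ with the jets of $f_1$ outside $O_1$.
\end{proof}

\begin{Lemma}
\label{lem:zero}
If $F$ is CPWS and $F'_x$ is linear for every $x$, then $F$ is $C^1$.
\end{Lemma}
\begin{proof}
The function $F$ is differentiable, and $DF(x)$ is one of the forms $Dg_i(x)$. Fix $x_0$. For $x$ near $x_0$, the derivative $DF(x)$ is close to exactly one element $a(x)$ of the finite set $\{Dg_i(x_0)\}$. Choose a basis of $\R^n$ such that the elements of this set take distinct values on each basis vector. By Darboux's intermediate value theorem, $a(x)$ is constant on all segments near $x_0$ that are parallel to a basis vector. Hence it is constant near $x_0$, and $DF$ is continuous at $x_0$.
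\end{proof}

We can now state and prove the main result.

\begin{Theorem}
\label{thm:main}
Let $\Omega\subseteq\R^n$ be open and nonempty, let $F\colon\Omega\to\R$ be CPWS with $m$ pieces, and let $k\ge0$ be an integer. Then $F$ has a representation
\[
F=\sum_{j=1}^{L}\pm\max(f_{j,0},\dots,f_{j,k}),\qquad f_{j,i}\in C^1(\Omega),
\]
if and only if $k\ge\cfl(F)$. In that case, $L$ can be bounded in terms of $m$ and $n$ alone.
\end{Theorem}
\begin{proof}
The directional derivative of a maximum of $C^1$ functions is the maximum of the derivatives of its active arguments. A representation therefore implies $F'_x\in\Ps_k$ for all $x$, and Theorem~\ref{thm:kps} gives $k\ge\cfl(F)$.

For the converse, Theorem~\ref{thm:kps} shows that $F'_x\in\Ps_k$ for all $x$. As $\cfl(F)\le n$ and arguments may be repeated, we can assume $k\le n$. We use induction on $k$, starting from Lemma~\ref{lem:zero}. For $k\ge1$, we construct a signed sum $G$ of boundedly many maxima of $k+1$ functions of class $C^1$ such that
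\begin{equation}
\label{eq:goal}
[G'_x]=[F'_x]\qquad\text{for all }x\in\Omega.
\end{equation}
Then $F-G$ is CPWS with boundedly many pieces, and its directional derivatives lie in $\Ps_{k-1}$. The induction hypothesis finishes the proof. We construct $G$ in three steps, using the notation of Section~\ref{sec:smooth}.

\textbf{Step 1: Contracting the gradients.} By the semialgebraic triangulation theorem \cite[Thm.~9.2.1]{bcr} and Lemma~\ref{lem:closed}, the unit sphere in the space of $m$-tuples of linear forms has a finite triangulation in which every $R_\nu$ with short $\nu$ cuts out a subcomplex. We fix one such triangulation, depending only on $m$, $n$, and $k$. Consider the nonnegative vectors $t=(t_v)$, indexed by its vertices, whose support is a simplex or is empty. Radial extension of barycentric coordinates gives a homeomorphism $\tau$ from the set of these vectors onto the space of tuples. It has the following property:
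\begin{equation}
\label{eq:faces}
\text{if }\supp t'\subseteq\supp t,\text{ then every short relation of }\tau(t)\text{ is a relation of }\tau(t').
\end{equation}

Put $t(x)\coloneqq\tau^{-1}(A(x))$. For $s\ge0$, let $A^s(x)$ be the image under $\tau$ of the vector with entries $(t_v(x)-s)_+$. Denote by $\pi_T$ the orthogonal projection with kernel $T$, and define
\[
S(x,s)\coloneqq\sum_\alpha w_\alpha(x)\bigl\langle A^s_\alpha(x)\circ\pi_{\ker A_\alpha(x)}\bigr\rangle .
\]
For $s=0$, the projections change the maxima only by linear forms, so $S(x,0)=[F'_x]$. For $s\ge\max_vt_v(x)$, we have $S(x,s)=0$.

For a simplex $\sigma$, put
\[
s^-_\sigma(x)\coloneqq\max\bigl(\{0\}\cup\{t_v(x)\mid v\notin\sigma\}\bigr),\qquad s^+_\sigma(x)\coloneqq\min_{v\in\sigma}t_v(x),\qquad W_\sigma\coloneqq\{s^-_\sigma<s^+_\sigma\}.
\]
The intervals $[s^-_\sigma(x),s^+_\sigma(x)]$ with $x\in W_\sigma$ are exactly the intervals between consecutive elements of $\{0\}\cup\{t_v(x)\}_v$. Therefore
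\[
[F'_x]=\sum_{\sigma:\ x\in W_\sigma}\Bigl(S(x,s^-_\sigma(x))-S(x,s^+_\sigma(x))\Bigr).
\]
We fix $\sigma$ and drop it from the notation. It suffices to find a sum of the required kind whose class is $S(x,s^-(x))-S(x,s^+(x))$ for $x\in W$, and zero for $x\notin W$.

\textbf{Step 2: Making the coefficients constant.} Consider the open set $O\coloneqq\{s^+>0\}\supseteq W$. If $x_0\in O$, $x\in W$, and $s\ge s^-(x)$, then
\[
\supp\tau^{-1}(A^s(x))\subseteq\sigma\subseteq\supp t(x_0).
\]
By~\eqref{eq:faces}, the assignment
\begin{equation}
\label{eq:hom}
e_\alpha\mapsto\langle A^s_\alpha(x)\circ\pi_T\rangle
\end{equation}
is then a well-defined homomorphism on $\Gamma(x_0)$, for every $T$. Call $\alpha$ \emph{relevant} if $A_\alpha$ is nondegenerate everywhere on $O$. If $\alpha$ is not relevant, then $e_\alpha=0$ in $\Gamma(x_0)$ for some $x_0\in O$, and the right-hand side of~\eqref{eq:hom} vanishes.

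Let $\delta(x)$ be a small constant multiple of the minimum of $d_W(x)^2$ and the least singular values of $Dh_\alpha(x)$ for relevant $\alpha$. This function is positive and continuous on $W$. For each $x_0\in W$, choose a neighborhood as in Corollary~\ref{cor:local} with the constant $\delta(x_0)/2$. Shrink it so that it lies in $W$ and $\delta\ge\delta(x_0)/2$ on it. Let $\rho(x)$ be the supremum of the radii $r\le1$ for which $B(x,r)$ lies in one of these neighborhoods. Apply Lemma~\ref{lem:cover} to $W$ and $\rho$.

On each ball $B_\iota$, Corollary~\ref{cor:local} provides triples $(\alpha_{\iota l},\kappa_{\iota l},h_{\iota l})$. Apply~\eqref{eq:hom} with $T=T_1$ to~\eqref{eq:local}, and sum over $T_1$. For $x\in B_\iota$ and $s\ge s^-(x)$, this gives
\begin{equation}
\label{eq:constant}
S(x,s)=\sum_{l:\ h_{\iota l}(x)=0}\kappa_{\iota l}\bigl\langle A^s_{\alpha_{\iota l}}(x)\circ\pi_{\ker Dh_{\iota l}(x)}\bigr\rangle .
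\end{equation}
We discard the triples in which $\alpha_{\iota l}$ is not relevant, since they contribute zero.

On $W$, put $s_c\coloneqq\theta_cs^-+(1-\theta_c)s^+$. Then $s_0=s^-$ and $s_q=s^+$, so the class to be realized is
\begin{equation}
\label{eq:colors}
\sum_{c=1}^q\Bigl(S(x,s_{c-1}(x))-S(x,s_c(x))\Bigr).
\end{equation}
The $c$-th summand vanishes outside the balls $\frac34B_\iota$ of color $c$.

\textbf{Step 3: Building the maxima.} Fix a color $c$, an index $l$, a relevant $\alpha$, and an integer $\kappa$ with $|\kappa|\le K$. There are boundedly many such choices. Select those balls of color $c$ whose $l$-th triple has $\alpha_{\iota l}=\alpha$ and $\kappa_{\iota l}=\kappa$, and put
\[
h\coloneqq h_\alpha+\sum_{\iota\text{ selected}}\chi_\iota\,(h_{\iota l}-h_\alpha).
\]
On $W$ we have $|h-h_\alpha|\le\delta$ and $|Dh-Dh_\alpha|\le C\delta$, with $C$ depending only on $n$. By the choice of $\delta$ and the extension rule, $h$ is $C^1$ on $\Omega$, has the jets of $h_\alpha$ outside $W$, and is a submersion on $O$.

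Let $s^{(2)}$ be equal to $s_c$ on $W$ and to $s^+$ outside $W$. Let $s^{(1)}$ be equal to $s_{c-1}$ on the selected balls and to $s^{(2)}$ elsewhere. Both functions are continuous on $W$ by Lemma~\ref{lem:cover}. They are continuous on all of $\Omega$, because they lie between $s^-$ and $s^+$ on $W$, and $s^-=s^+$ on $\Omega\cap\partial W$.

For $i=1,2$, let $\omega^{(i)}(x)$ be the $k\times n$ matrix obtained from $A^s_\alpha(x)$, with $s=s^{(i)}(x)$, by subtracting the first form from the others. It is continuous in $x$. Outside $O$ we have $s^{(i)}=0$, and so $\omega^{(i)}=Dh_\alpha=Dh$ there. On $O$, define
\[
M^{(i)}\coloneqq\omega^{(i)}Dh^{\top}(Dh\,Dh^{\top})^{-1},\qquad\text{so that}\qquad M^{(i)}Dh=\omega^{(i)}\pi_{\ker Dh}.
\]
The difference $M^{(i)}Dh-Dh=(\omega^{(i)}-Dh)\,\pi_{\ker Dh}$ tends to zero at every point of $\Omega\cap\partial O$. Lemma~\ref{lem:prescribe} thus yields maps $f^{(1)},f^{(2)}\in C^1(\Omega,\R^k)$. Put
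\[
H\coloneqq\kappa\max\bigl(0,f^{(1)}_1,\dots,f^{(1)}_k\bigr)-\kappa\max\bigl(0,f^{(2)}_1,\dots,f^{(2)}_k\bigr).
\]
The $i$-th maximum can contribute to $[H'_x]$ only if $f^{(i)}(x)=0$ and $Df^{(i)}(x)$ has rank $k$. Outside $O$, the two contributions cancel. Hence $[H'_x]=0$ unless $x\in O$ and $h(x)=0$, and in that case
\[
[H'_x]=\kappa\bigl\langle A_\alpha^{s^{(1)}(x)}(x)\circ\pi_{\ker Dh(x)}\bigr\rangle-\kappa\bigl\langle A_\alpha^{s^{(2)}(x)}(x)\circ\pi_{\ker Dh(x)}\bigr\rangle .
\]
This vanishes outside the selected balls $\frac34B_\iota$, since $s^{(1)}=s^{(2)}$ there. On such a ball we have $h=h_{\iota l}$, so $[H'_x]$ is exactly the contribution of the $l$-th term of~\eqref{eq:constant} to the $c$-th summand of~\eqref{eq:colors}.

Let $G$ be the sum of the functions $H$ over all choices of $\sigma$, $c$, $l$, $\alpha$, and $\kappa$. The factors $|\kappa|$ can be moved inside the maxima. Then $G$ satisfies~\eqref{eq:goal}, and its number of terms is bounded in terms of $m$ and $n$.
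\end{proof}

\begin{Example}
On $\mathbb C\times\R$, let $F_3(z,y)\coloneqq\max(|y|,|\operatorname{Re}z^{3/2}|)$. This function is CPWS: on each of the three sectors between its zero rays, $|\operatorname{Re}z^{3/2}|$ agrees with a $C^1$ function on $\mathbb C$ that is homogeneous of degree $3/2$. Near a point with $z\ne0$, we have $2F_3=|y-u|+|y+u|$ for a branch $u$ of $\operatorname{Re}z^{3/2}$. At points with $z=0$, the directional derivatives are those of $|y|$. Thus $\cfl(F_3)=1$. The two sheets $y=\pm u$ are exchanged along a loop around $z=0$, so these local arguments do not extend to $C^1$ functions near the origin. By Theorem~\ref{thm:main}, $F_3$ is nevertheless a linear combination of maxima of two globally defined $C^1$ functions.
\end{Example}

\begin{Example}
The theorem fails for $C^2$ arguments, even if the pieces are polynomials. The function $F_4(x,y)\coloneqq\max(|y|,(x_+)^2)$ is a selection of $y$, $-y$, and $x^2$. It equals $\frac12|y-(x_+)^2|+\frac12|y+(x_+)^2|$, so $\cfl(F_4)=1$.

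Suppose that $F_4$ is a linear combination of maxima of two $C^2$ functions. Near the origin we then have $F_4=h_0+\sum_{i\ge1}\pm|h_i|$, where all $h_i$ are $C^2$ and vanish at the origin. As $t\downarrow0$,
\[
h_i(tx,t^2y)=a_ix\,t+(b_iy+c_ix^2)\,t^2+o(t^2),\qquad F_4(tx,t^2y)=t^2F_4(x,y).
\]
Compare the coefficients of $t^2$ for $x=\pm1$. The function $h_0$ and the terms with $a_i\ne0$ contribute affine functions of $y$. Each other term contributes $\pm|b_iy+c_i|$, for both values of $x$. So $F_4(1,y)-F_4(-1,y)=(1-|y|)_+$ would be affine, a contradiction.
\end{Example}

We close with some consequences. The last one determines the depth of a ReLU network that is preceded by a smooth feature map.

\begin{Corollary}
Let $F$ be a CPWS function on an open set $\Omega\subseteq\R^n$.
\begin{enumerate}
\item $F$ is a linear combination of maxima of $n+1$ functions of class $C^1$, and $n+1$ is optimal.
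\item If $\Omega=\R^n$ and $F$ is CPWL, then its minimal arity is the same for $C^1$ arguments as for affine arguments.
\item The least number of hidden layers of a ReLU network $\Phi$ such that $F=\Phi\circ g$ for some $C^1$ map $g\colon\Omega\to\R^N$ is $\min(\cfl(F),2)$.
\end{enumerate}
\end{Corollary}
\begin{proof}
The second statement combines Theorems~\ref{thm:kps} and~\ref{thm:main}. The first follows from $\cfl(F)\le n$ and the example $\max(0,x_1,\dots,x_n)$ of~\cite{hertrich,kmps}. In the third statement, no hidden layer means that $F$ is $C^1$, and one hidden layer means that $F$ is a linear combination of maxima of two $C^1$ functions. These are the cases $k=0$ and $k=1$ of Theorem~\ref{thm:main}. In general, the theorem gives $F=\Phi\circ g$ with a CPWL function $\Phi$, and every CPWL function is computed by a ReLU network with two hidden layers \cite[Thm.~1]{brunck}.
\end{proof}

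Our bound on the number of summands comes from a semialgebraic triangulation, and we do not know its true order of growth. We also do not know which invariant replaces the critical flag length for arguments of class $C^r$ with $r\ge2$.

\end{document}
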